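# A short proof of the system of optimality for convex controlled evolution inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We reprove the main theorem of Mokhtar-Kharroubi (2023), which provides an optimal pair and an adjoint state for a coercive convex Bolza problem over a controlled inclusion in separable reflexive Banach spaces. The printed statement is false. It needs a change of sign and two conditions that its proof uses tacitly: the velocity sets are nonempty at every state and control, and some admissible trajectory has its endpoints in the interior of the domain of the endpoint cost. We prove the corrected theorem and show by examples that none of the three corrections can be omitted. The proof rests on the fact that, under the first condition and the growth bound, the inclusion is a linear control system. Without the two conditions, the corrected conclusion holds exactly when the value function is finite and calm at the origin.

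**Keywords:** evolution inclusion; convex multimap; Bolza problem; value function; system of optimality

## 1. Introduction

Convex problems of Bolza have a well developed duality theory. Rockafellar (1970, 1971) built it in finite dimension, and Pennanen and Perkkiö (2013) treat arcs of bounded variation. See also Aubin and Clarke (1979) for adjoint arcs as shadow prices, and Barbu and Precupanu (1978) for linear systems in infinite dimension.

Mokhtar-Kharroubi (2023), cited below as MK, studies the inclusion

$$(x_t,u_t,\dot x_t)\in E(t)\ \text{ a.e. on } J:=[\tau,T],\qquad x_\tau\in\Omega, \tag{1}$$

with $E(t)$ closed and convex. The main result there, Theorem 6, asserts that a Bolza problem over (1) has an optimal pair and an adjoint state. Its proof passes through a Lipschitz theorem for convex multimaps, an existence theorem for differential inclusions, the Dunford–Pettis and Robinson–Ursescu theorems, a Lagrangian duality scheme, a lopsided minimax theorem and a formula for subdifferentials of integral functionals.

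We use none of these. A multimap with closed convex graph and nonempty bounded values on a whole space is a linear map plus a fixed set. So the only differential equation to be solved is linear. That equation bounds the value function from above, and a single subgradient of the value function then gives the whole system of optimality.

Several ingredients are borrowed.

- The structure lemma is close to Deutsch and Singer (1993), who treat the case where one value is a singleton, and to the decomposition theorem of Nikodem (1989). We claim no novelty for the lemma, only for its use here.
- Perturbing the state and the endpoints, and reading the adjoint arc from a subgradient, is Rockafellar's method. Bounding a value function by means of an auxiliary differential equation belongs to the same line of work; see the proof of Theorem 3.1 in Pennanen and Perkkiö (2013).
- The equivalence between calmness and subdifferentiability goes back to Gale (1967).

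We keep the notation of MK. The space $L^p_X$ is the Bochner space on $J$, with norm $\|\cdot\|_p$, and $A^p_X$ consists of the absolutely continuous $x:J\to X$ with $\dot x\in L^p_X$. The symbols $\partial$ and $N$ denote the subdifferential and the normal cone of convex analysis. As in the proof of MK, Theorem 6, the time $\tau$ is the left end of $J$.

## 2. Main assumptions and results

The Banach spaces $X$ and $U$ are reflexive and separable; separability is part of the definition of a measurable multimap in MK, Section 5.1. The set $\Omega\subset X$ is nonempty, closed and convex, and $r>1$. The following standing conditions are (7), (28) and (29) of MK. The openness condition (6) of MK is not needed.

**Condition (E).** The multimap $E:J\rightrightarrows X\times U\times X$ has a measurable graph and closed convex values. There is $\kappa>0$ such that, for a.e. $t$,

$$\|c\|\le\kappa\,(1+\|a\|+\|b\|^r)\quad\text{for all }(a,b,c)\in E(t). \tag{2}$$

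**Condition (g).** The function $g:X\times X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (l.s.c.). Moreover $g(a_1,a_2)\ge g_1(a_1)+g_2(a_2)$, where $g_1,g_2$ are proper, convex and l.s.c., and $g_1(a)/\|a\|\to+\infty$ as $\|a\|\to\infty$.

**Condition (f).** The function $f(t,a,b)$ is measurable in $t$, and convex and continuous in $(a,b)$, with $f(\cdot,0)\in L^1$. There are $\rho,\gamma>0$ and $\hat\omega\in L^1_+$ such that, for a.e. $t$ and all $(a,b)$,

$$\rho\|b\|^r-\hat\omega_t\le|f(t,a,b)|\le|f(t,0)|+\gamma(\|a\|+\|b\|^r). \tag{3}$$

A pair $(x,u)\in A^1_X\times L^r_U$ is *admissible* if it satisfies (1). Problem $(P)$ is to minimize, over admissible pairs, the cost

$$\varphi(x,u):=g(x_\tau,x_T)+I(x,u),\qquad I(x,u):=\int_J f(t,x_t,u_t)\,dt .$$

An *optimal pair* is a minimizer of finite cost. An *adjoint state* for $(\hat x,\hat u)$ is a function $p\in A^\infty_{X^*}$ that satisfies the system of optimality

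$$\begin{cases}(-\dot p_t,\,0,\,-p_t)\in N_{E(t)}(\hat x_t,\hat u_t,\dot{\hat x}_t)+\partial f(t,\hat x_t,\hat u_t)\times\{0\}\quad\text{a.e.},\\[2pt] (-p_\tau,\,p_T)\in\partial g(\hat x_\tau,\hat x_T)+N_\Omega(\hat x_\tau)\times\{0\}.\end{cases} \tag{4}$$

Formula (51) of MK has $+\dot p_t$ in the first line. The sign in (4) is the one that follows from equations (61) and (64) there.

Put $F(t,a,b):=\{c:(a,b,c)\in E(t)\}$. The two additional conditions are as follows.

**Condition (S).** For a.e. $t$, the set $F(t,a,b)$ is nonempty for all $(a,b)\in X\times U$.

**Condition (Q).** Some admissible pair satisfies $(x_\tau,x_T)\in\operatorname{int}\operatorname{dom}g$.

Both are used in MK. Condition (S) is the strictness asserted in Theorems 2(i) and 3(i) there, which does not follow from the stated hypotheses. The passage from (56) to (57) there treats $g$ as continuous at the optimal endpoints, which implies (Q).

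The results come in three parts.

(I). Under (E) and (S), inclusion (1) is a linear system. It is solvable for every control, and its solution map is globally Lipschitz (Proposition 1 and Theorem 1).

(II). Under (E), (g) and (f), an optimal pair exists as soon as one admissible pair has finite cost (Theorem 2). If (S) and (Q) hold too, there are an optimal pair and an adjoint state. Without (S) and (Q), this conclusion is equivalent to calmness of the problem. These statements form the main result, Theorem 3.

(III). Examples show that (S), (Q) and the change of sign cannot be omitted (Section 6).

## 3. The preliminaries

Besides Gronwall's lemma and the identification $(L^1_X)^*=L^\infty_{X^*}$, we use the following textbook facts.

**(a) Measurable selection** (Castaing and Valadier, 1977, Chapter III). Let $W$ be a separable Banach space and let $\Sigma\subset J\times W$ be Lebesgue$\,\otimes\,$Borel measurable. Then the projection $D$ of $\Sigma$ on $J$ is measurable, and there is a measurable $e:D\to W$ with $(t,e_t)\in\Sigma$ a.e. on $D$.

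**(b) Convex functions on Banach spaces** (Zălinescu, 2002, Chapter 2).

- A proper l.s.c. convex function is continuous on the interior of its domain. If it is coercive and the space is reflexive, it attains its minimum.
- A convex function that is finite at a point and bounded above near it has a subgradient there.
- The sum rule $\partial(\phi_1+\phi_2)=\partial\phi_1+\partial\phi_2$ holds if $\phi_1$ is proper and convex, and $\phi_2$ is finite, convex and continuous.

We also record three consequences of the conditions on the cost. First, by (3) and dominated convergence along subsequences, $I$ is finite, convex and continuous on $L^1_X\times L^r_U$.

Second, $g_1$ and $g_2$ have continuous affine minorants and $g_1$ is superlinear. Hence there is $C_0$ such that, for every $M>0$ and a suitable $C_M$,

$$g(a_1,a_2)\ge M\|a_1\|-C_0\|a_2\|-C_M. \tag{5}$$

Third, the lower bound on $|f|$ yields one on $f$. Choose $\theta>0$ with $\gamma\theta^{r-1}=\rho/4$. Convexity gives $(1+\theta)f(t,0)\le\theta f(t,a,b)+f(t,-\theta a,-\theta b)$. By (3), the negative part of $f(t,a,b)$ is therefore at most $(1+2/\theta)|f(t,0)|+\gamma\|a\|+\frac\rho4\|b\|^r$. Since $f=|f|-2f^-$, there is $m\in L^1$ with

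$$f(t,a,b)\ge\tfrac\rho2\|b\|^r-2\gamma\|a\|-m_t. \tag{6}$$

## 4. The control of convex evolution inclusions

### 4.1. Reduction to a linear system

**Lemma 1.** *Let $Z$ be a normed space, and let $\mathcal F:Z\rightrightarrows X$ have a closed convex graph and nonempty bounded values. Then there is a linear map $\Lambda:Z\to X$ such that $\mathcal F(z)=\Lambda z+\mathcal F(0)$ for all $z$.*

**Proof.** Let $\Gamma$ be the graph of $\mathcal F$, and let $R:=\{\zeta:\Gamma+\zeta\subset\Gamma\}$. The set $R$ is convex, contains $0$ and is stable under addition, so it is a convex cone.

Fix $z$, and choose $c_n\in\mathcal F(nz)$ for $n\ge0$. For every $e\in\Gamma$ and $n\ge1$, convexity gives

$$(1-\tfrac1n)\,e+(z,\tfrac1n c_n)\in\Gamma. \tag{7}$$

Taking $e=(0,c_0)$ shows that $(c_n/n)$ is bounded, because $\mathcal F(z)$ is bounded. So a subsequence converges weakly to some $\ell$. Since $\Gamma$ is weakly closed, (7) gives $(z,\ell)\in R$.

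If $(z,\ell)$ and $(-z,\ell')$ lie in $R$, then $\mathcal F(0)+\ell+\ell'\subset\mathcal F(0)$. As $\mathcal F(0)$ is nonempty and bounded, $\ell+\ell'=0$. Thus the convex cone $R$ is the graph of an odd map $\Lambda:Z\to X$, and such a map is linear. The two inclusions $\Gamma\pm(z,\Lambda z)\subset\Gamma$ give the formula. ∎

**Proposition 1.** *Assume (E) and (S), and put $K(t):=F(t,0,0)$. For a.e. $t$ there are linear operators $G_t:X\to X$ and $H_t:U\to X$, of norm at most $3\kappa$, such that*

$$F(t,a,b)=G_ta+H_tb+K(t)\quad\text{for all }(a,b). \tag{8}$$

*The maps $t\mapsto G_ta$ and $t\mapsto H_tb$ are measurable, and $K$ has a selector $k\in L^\infty_X$.*

**Proof.** Lemma 1, applied to $F(t,\cdot)$, gives (8) with $\Lambda_t(a,b)=G_ta+H_tb$. By (2), the elements of $K(t)$ have norm at most $\kappa$. Those of $F(t,a,0)$ and $F(t,0,b)$ have norm at most $2\kappa$ when $\|a\|,\|b\|\le1$. This gives the bound $3\kappa$.

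For each $z\in X\times U$, fact (a) gives a measurable selector $c^z$ of $F(\cdot,z)$. By (8), $\|c^{nz}_t-n\Lambda_tz\|\le\kappa$ a.e. Hence $\Lambda_tz=\lim_n c^{nz}_t/n$ is measurable in $t$. Finally, take $k:=c^0$. ∎

By Picard iteration, the equation $\dot x=Gx+s$, $x_\tau=d$ has exactly one solution in $A^1_X$ for each $s\in L^1_X$ and $d\in X$. Let $\Theta s$ denote the solution with $d=0$. By Gronwall's lemma, $\Theta:L^1_X\to A^1_X$ is a bounded linear operator.

### 4.2. Existence of solutions and well-posedness

The existence and well-posedness results of MK, Section 5, follow at once. Let $\Psi(u)$ be the set of $x\in A^1_X$ that satisfy (1).

**Theorem 1.** *Assume (E) and (S).*

*(i). For $(x,u)\in L^1_X\times L^r_U$, the integrable selectors of $t\mapsto F(t,x_t,u_t)$ form a nonempty, convex, weakly compact subset of $L^1_X$.*

*(ii). For $d\in\Omega$, $u\in L^r_U$ and $v\in L^1_X$, there is $x\in A^1_X$ with $x_\tau=d$ and $(x_t,u_t,\dot x_t+v_t)\in E(t)$ a.e.*

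*(iii). For all $u\in L^r_U$, $\Psi(u)=\Psi(0)+\Theta(Hu)$. Hence $\Psi$ is globally Lipschitz and has a continuous affine selector.*

**Proof.** (i). The set in question is the translate by $Gx+Hu$ of the set of measurable selectors of $K$. The latter is nonempty, convex, closed and bounded in the reflexive space $L^2_X$. It is therefore weakly compact in $L^2_X$, hence in $L^1_X$.

(ii). Solve $\dot x=Gx+Hu+k-v$ with $x_\tau=d$.

(iii). By (8), $x\in\Psi(u)$ means that $x_\tau\in\Omega$ and $\dot x_t-G_tx_t-H_tu_t\in K(t)$ a.e. This says that $x-\Theta(Hu)\in\Psi(0)$. ∎

## 5. The optimal control problem

### 5.1. Existence of an optimal pair

Condition (S) is not needed here. Convexity alone reduces the growth in (2) to linear growth in the control, and this lets us minimize in a reflexive space.

**Theorem 2.** *Assume (E), (g) and (f). If some admissible pair has finite cost, then $(P)$ has an optimal pair.*

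**Proof.** Let $(\bar x,\bar u)$ be such a pair, and put $\mu_t:=1+\|\bar u_t\|$, so that $\mu\in L^r$. Below, $C$ denotes constants that depend only on the data and on this pair. By (2), $\|\dot{\bar x}_t\|\le C\mu_t^r$.

Given $(a,b,c)\in E(t)$, put $\lambda:=\mu_t/(\mu_t+\|b\|)$. The point $(1-\lambda)(\bar x_t,\bar u_t,\dot{\bar x}_t)+\lambda(a,b,c)$ lies in $E(t)$, and its second component has norm at most $2\mu_t$. Applying (2) to this point gives $\lambda\|c\|\le\kappa\lambda\|a\|+C\mu_t^r$, that is,

$$\|c\|\le\kappa\|a\|+C\mu_t^{r-1}(\mu_t+\|b\|).$$

For an admissible pair $(x,u)$, put $v:=\mu^{1-r}\dot x$. The last estimate, Gronwall's lemma and Hölder's inequality give

$$\|x\|_\infty+\|v\|_r\le C\,(1+\|x_\tau\|+\|u\|_r). \tag{9}$$

Combining (5), (6) and (9), we get, with $C$ independent of $M$,

$$\varphi(x,u)\ge(M-C)\|x_\tau\|+\tfrac\rho2\|u\|_r^r-C\|u\|_r-C-C_M .$$

Take $M>C$. Since $r>1$, the sublevel sets of the cost are bounded in $(x_\tau,u)$, and by (9) also in $v$.

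Now use $(x_\tau,u,v)$ as the unknown, in the reflexive space $X\times L^r_U\times L^r_X$. By Hölder's inequality, the arc $x_t=x_\tau+\int_\tau^t\mu^{r-1}v$ depends linearly and continuously on it. The admissible triples form a convex set, which is closed, as one sees along a.e. convergent subsequences. On this set the cost is proper, convex, l.s.c. and coercive. By (b), it attains its minimum. ∎

### 5.2. The value function and the system of optimality

For $w=(y,d_1,d_2)\in L^1_X\times X\times X$, let

$$V(w):=\inf\big\{g(x_\tau+d_1,\,x_T+d_2)+I(x+y,u)\big\},$$

where the infimum is over all $(x,u)\in A^1_X\times L^r_U$ such that

$$x_\tau\in\Omega,\qquad(x_t+y_t,u_t,\dot x_t)\in E(t)\ \text{ a.e.} \tag{10}$$

The cost and the constraints are jointly convex in $(w,x,u)$, so $V$ is convex. The number $V(0)$ is the value of $(P)$. We call $(P)$ *calm* if $V(0)$ is finite and $V(w)\ge V(0)-M\|w\|$ for some $M$ and all $w$.

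**Proposition 2.** *Assume (E), (g) and (f), and let $(\hat x,\hat u)$ be an optimal pair. If $(q,\alpha,\beta)\in\partial V(0)\subset L^\infty_{X^*}\times X^*\times X^*$, then*

$$p_t:=\beta+\int_t^Tq_s\,ds \tag{11}$$

*is an adjoint state for $(\hat x,\hat u)$. Conversely, if this pair has an adjoint state, then $\partial V(0)\ne\varnothing$.*

**Proof.** Take any $(q,\alpha,\beta)$, define $p$ by (11), and put

$$h(t,a,b,c):=f(t,a,b)-\langle q_t,a\rangle+\langle p_t,c\rangle .$$

Let $\mathcal E$ be the set of selectors of $E$ in $L^1_X\times L^r_U\times L^1_X$. For $(w,x,u)$ subject to (10), introduce the variables

$$(a_1,a_2):=(x_\tau+d_1,\,x_T+d_2),\qquad a_0:=x_\tau,\qquad e:=(x+y,\,u,\,\dot x).$$

They range *independently* over $X\times X$, $\Omega$ and $\mathcal E$. Indeed, $a_0$ and the last component of $e$ determine $x$, and the remaining components then determine $u$ and $w$.

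Integration by parts gives $\int\langle q,x\rangle+\langle\beta,x_T\rangle=\langle p_\tau,x_\tau\rangle+\int\langle p,\dot x\rangle$. Therefore

$$\begin{aligned}&g(x_\tau+d_1,x_T+d_2)+I(x+y,u)-\langle(q,\alpha,\beta),w\rangle\\ &\qquad=\big[g(a_1,a_2)-\langle\alpha,a_1\rangle-\langle\beta,a_2\rangle\big]+\langle\alpha+p_\tau,a_0\rangle+\int_Jh(t,e_t)\,dt .\end{aligned} \tag{12}$$

At $(w,x,u)=(0,\hat x,\hat u)$, the left side equals $V(0)$. So $(q,\alpha,\beta)\in\partial V(0)$ if and only if (12) is minimal at that point. By independence, this holds if and only if each of the three terms on the right is minimal there. For the first two terms, minimality means

$$(\alpha,\beta)\in\partial g(\hat x_\tau,\hat x_T),\qquad-\alpha-p_\tau\in N_\Omega(\hat x_\tau). \tag{13}$$

The third term is minimal at $\hat e:=(\hat x,\hat u,\dot{\hat x})$ if and only if $\hat e_t$ minimizes $h(t,\cdot)$ on $E(t)$ for a.e. $t$. Sufficiency is clear. For necessity, suppose that the measurable set

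$$\{(t,\xi):\xi\in E(t),\ h(t,\xi)<h(t,\hat e_t)\}$$

projects onto a set of positive measure. By (a), it has a measurable selector, which is bounded on some set $D$ of positive measure. Replacing $\hat e$ by this selector on $D$ gives an element of $\mathcal E$ with a smaller integral, a contradiction.

Since $f(t,\cdot)$ is continuous, the sum rule turns this pointwise minimality into

$$(q_t,0,-p_t)\in N_{E(t)}(\hat e_t)+\partial f(t,\hat x_t,\hat u_t)\times\{0\}\quad\text{a.e.} \tag{14}$$

Thus $(q,\alpha,\beta)\in\partial V(0)$ is equivalent to (13) and (14). Since $q=-\dot p$ and $\beta=p_T$, these two conditions give (4).

Conversely, let $p$ satisfy (4). Put $q:=-\dot p$ and $\beta:=p_T$. The first line of (4) is (14), and the second line supplies an $\alpha$ for which (13) holds. ∎

We come to the main result. Part (i) is the corrected form of MK, Theorem 6. Part (ii) describes exactly when its conclusion holds under the standing conditions alone.

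**Theorem 3.** *Assume (E), (g) and (f).*

*(i). If (S) and (Q) hold, then $(P)$ has an optimal pair, and there is $p\in A^\infty_{X^*}$ that satisfies (4) for every optimal pair. If $g$ is finite, (Q) follows from (S).*

*(ii). Without (S) and (Q), an optimal pair with an adjoint state exists if and only if $(P)$ is calm.*

**Proof.** (i). Let $(\bar x,\bar u)$ be the pair given by (Q). It has finite cost, so by Theorem 2 an optimal pair exists and $V(0)$ is finite.

Given $y\in L^1_X$, put $\eta:=\Theta(Gy)$, so that $\dot\eta=G(\eta+y)$ and $\eta_\tau=0$. By (8), the pair $(\bar x+\eta,\bar u)$ satisfies (10). Hence

$$V(y,d_1,d_2)\le g(\bar x_\tau+d_1,\ \bar x_T+\eta_T+d_2)+I(\bar x+\eta+y,\ \bar u).$$

By (Q) and the continuity of $\Theta$ and $I$, the right side is finite and continuous at $w=0$. So $V$ is bounded above near $0$, and $\partial V(0)\ne\varnothing$ by (b). Proposition 2 gives $p$, and formula (11) does not depend on the optimal pair.

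If $g$ is finite, (Q) asks only for an admissible pair, and Theorem 1(ii) provides one.

(ii). If $(P)$ is calm, Theorem 2 gives an optimal pair. Also $0$ minimizes $V+M\|\cdot\|$, so the sum rule gives $\partial V(0)\neq\varnothing$, and Proposition 2 gives an adjoint state. Conversely, an optimal pair with an adjoint state yields a subgradient of $V$ at $0$ by Proposition 2, and this implies calmness. ∎

## 6. On the corrections to the printed statement

In the examples below, $X=U=\mathbb R$, $J=[0,1]$ and $r=2$. Each one satisfies all the hypotheses printed in MK, Theorem 6, including $\operatorname{int}E(t)\neq\varnothing$.

**Example 1 (no admissible pair without (S)).** Let $E(t)$ be the closed unit ball of $\mathbb R^3$, and let $\Omega=\{2\}$, $g=a_1^2$, $f=b^2$. Inclusion (1) forces $|x_t|\le1$ for all $t$ and $x_0=2$, so it has no solution.

**Example 2 ((Q) without (S)).** Let $E(t)=\{a\ge0,\ |c|\le1\}$, $\Omega=\{0\}$, $g=a_1^2+a_2$ and $f=|a|+b^2$. The only optimal pair is $(0,0)$, and the normal cone along it is $(-\infty,0]\times\{0\}\times\{0\}$. With either sign of $\dot p$, the first line of (4) forces $p\equiv0$. The second line requires $p_1=1$.

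**Example 3 ((S) without (Q)).** Let $E(t)=\{|c|\le1\}$, $\Omega=[-1,0]$ and $f=b^2$. Let $g=a_1^2-\sqrt{a_1}$ for $a_1\ge0$, and $g=+\infty$ otherwise. A finite cost forces $x_0=0$, and $\partial g(0,a_2)$ is empty for every $a_2$. So there is no adjoint state.

**Example 4 (the sign).** Let $E(t)=\{|c|\le1\}$, $\Omega=\{0\}$, $g=a_1^2$ and $f=|a+2|+b^2$. Both (S) and (Q) hold, and the only optimal pair is $\hat x_t=-t$, $\hat u=0$. Along it, $\partial f=\{(1,0)\}$ and the normal cone is $\{0\}\times\{0\}\times(-\infty,0]$. With either sign we need $p\ge0$ and $p_1=0$. The printed sign gives $\dot p=1$, so $p_t=t-1<0$ for $t<1$, which is impossible. System (4) is solved by $p_t=1-t$.
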